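# Raise and Shrink: A Short Proof of Bayes Optimality under Local and Global Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated classifier may be required to treat sensitive groups alike at each client (*local fairness*) and over all clients together (*global fairness*). The main theorem of LoGoFair (Zhang et al. 2025a) states that the most accurate such classifier is given by the sign of a calibration function whose multipliers minimize a convex objective. Two difficulties remain. (**CH1**) *The original proof needs subdifferential calculus, and the shortest alternative we know needs infinite-dimensional duality.* (**CH2**) *The calibration function can vanish on a whole group, a case the original proof overlooks.* For CH1, we prove the theorem outside that case in a few lines, using one inequality and bounded convergence. For CH2, we show that the printed statement is false for equalized odds. We then prove a corrected statement under the original assumption alone: on each exceptional group, it suffices to accept an interval of scores.

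## 1 Introduction

In federated learning (FL), clients with different populations train a model together. Group fairness then has two meanings. **Local fairness** bounds the disparity between sensitive groups within each client. **Global fairness** bounds it in the pooled population.

Theorem 1 of Zhang et al. (2025a), which we call the *LoGoFair theorem*, describes the best classifier under both requirements. Assuming that the Bayes score has no atoms, it says to minimize a convex function $H$ of the multipliers and to predict 1 where a calibration function $F$ is nonnegative. A short and complete proof faces two challenges.

**CH1:** *Passing from the minimality of $H$ to fairness and optimality.* The original proof cites three results of convex analysis, computes subgradients, and treats four sign patterns for each pair of multipliers.

**CH2:** *Handling ties.* That proof asserts that $\{F=0\}$ is a null set because the score has no atoms. But on each group at each client, $F$ is an affine function of the score, and it may be the zero function.

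For **CH1**, we perturb the optimal multipliers in two ways. Raising one multiplier gives a rule that satisfies the corresponding constraint. Shrinking all of them gives a rule at least as accurate as every fair classifier. Without ties, the proposed classifier is the limit of all these rules, so it inherits their properties.

For **CH2**, the statement has to change, because it admits a counterexample. We keep its assumption and its multipliers, and alter the classifier only where $F$ vanishes identically.

The contributions are these:

- We give a short, elementary proof of the LoGoFair theorem whenever $F$ vanishes on no whole group. This always covers demographic parity, equality of opportunity and predictive equality.
- We give an equalized odds instance in which no rule of the form $\mathbb I[F\ge0]$ is optimal.
- We prove a corrected theorem for every instance allowed by the original statement. The optimal classifier remains deterministic.

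## 2 Related Work

### 2.1 Optimal Fair Classifiers in Machine Learning

Optimizing a test under linear constraints is the subject of the generalized Neyman–Pearson lemma (see Dantzig and Wald 1951). Our Lemma 1 is the classical computation behind it.

**Dual characterizations** of fair classifiers appear in Celis et al. (2019), Denis et al. (2021), and Xian and Zhao (2024). Chen, Klochkov, and Liu (2024) obtain a related linear rule. Theorem 2.3 of Denis et al. has the same form as the LoGoFair theorem, for centralized demographic parity.

**Ties** are a known obstacle. Hardt, Price, and Srebro (2016) showed that the equalized odds optimum can lie below one group's ROC curve, and our counterexample is an instance of this. Xian and Zhao note that their no-tie assumption can fail for equalized odds, and restore it by adding noise. Zeng et al. (2024) treat centralized equalized odds by a separate, long argument. Zhang et al. (2026) allow ties by using randomized classifiers.

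**The devices we use** are also old. Comparing with a nearby point and then passing to the limit is the trick of Minty (1962). Our least-squares step is the nearest-point argument familiar from Blackwell (1956). Lemma 2 is an explicit case of purification (Dvoretzky, Wald, and Wolfowitz 1951), and its interval construction is used in Bayesian persuasion (Arieli et al. 2023). Our contribution is the proof assembled from them, together with the correction.

### 2.2 Fair Federated Learning

Hamman and Dutta (2024) showed that neither local nor global fairness implies the other. Duan et al. (2025) study the accuracy lost by imposing both. LoGoFair turns its theorem into a federated post-processing algorithm, and FedFACT (Zhang et al. 2025b) extends the approach to several classes. This paper concerns only the population theorem for binary labels.

## 3 Preliminaries

### 3.1 Classifiers and Risk

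Let $(X,A,Y,C)$ consist of features, a sensitive attribute in $\{-1,1\}$, a label in $\{0,1\}$, and a client from a finite set. We call a pair $(a,c)$ a *cell*. It has probability $p_{a,c}>0$, and $\mathbb E_{a,c}$ denotes expectation conditional on it. The Bayes score is
$$\eta(x,a,c)=P(Y=1\mid X=x,A=a,C=c).$$

A classifier is a measurable function $h(x,a,c)\in[0,1]$, the probability of predicting 1. It is *deterministic* if its values lie in $\{0,1\}$. Its risk is
$$\mathcal R(h)=\mathbb E[\eta(1-h)+(1-\eta)h]=P(Y=1)-G(h),\qquad G(h):=\mathbb E[(2\eta-1)h].$$

### 3.2 Fairness in Federated Learning

As in LoGoFair, the global and local disparities are the vectors
$$\mathscr D^g(h)=\sum_{a,c}\mathbb E_{a,c}[\phi^{a,c}(\eta)h],\qquad \mathscr D^{l,c}(h)=\sum_a\mathbb E_{a,c}[\psi^{a,c}(\eta)h],$$
where $\phi^{a,c}:\mathbb R\to\mathbb R^{K_g}$ and $\psi^{a,c}:\mathbb R\to\mathbb R^{K_{l,c}}$ are affine. LoGoFair calls these functions linear, and its examples include constant terms.

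**Example 1** (DP and EO). Demographic parity (DP) has $\psi^{a,c}=a$ and $\phi^{a,c}=aP(C=c\mid A=a)$. Equalized odds (EO) has
$$\psi^{a,c}(w)=a\Big(\frac{w}{P(Y=1\mid a,c)},\ \frac{1-w}{P(Y=0\mid a,c)}\Big),$$
$$\phi^{a,c}(w)=a\,p_{a,c}\Big(\frac{w}{P(A=a,Y=1)},\ \frac{1-w}{P(A=a,Y=0)}\Big).$$
The two coordinates give the gaps in true positive rate (TPR) and false positive rate (FPR). Equality of opportunity keeps only the first, and predictive equality only the second.

## 4 Raise and Shrink

### 4.1 Overview

Collect the multipliers in a vector $\theta$, and let $h_\theta=\mathbb I[F\ge0]$. Let $e(h)$ list the signed amounts by which $h$ exceeds the constraints. If $\theta^*$ minimizes $H$, a one-line comparison gives
$$(\theta-\theta^*)^Te(h_\theta)\le0\qquad\text{for all }\theta\ge0.$$
Raising a coordinate of $\theta^*$ then yields fairness, and shrinking $\theta^*$ yields optimality. Appendix A.1 contains this whole argument. Appendix A.2 treats the case the original proof overlooks.

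### 4.2 Bayes Optimal Federated Fair Classifier

Given positive tolerances, the problem is
$$\min_h\ \mathcal R(h)\quad\text{s.t.}\quad\|\mathscr D^g(h)\|_\infty\le\delta^g,\qquad\|\mathscr D^{l,c}(h)\|_\infty\le\delta^{l,c}\ \text{ for all }c.\tag{1}$$
We call a classifier *fair* if it satisfies these constraints. The only assumption is that of LoGoFair.

**Assumption 1** ($\eta$-continuity). Conditionally on each cell, $\eta$ has no atoms.

For nonnegative multipliers $\lambda=(\lambda_1,\lambda_2)\in\mathbb R^{2K_g}$ and $\mu_c=(\mu_{1,c},\mu_{2,c})\in\mathbb R^{2K_{l,c}}$, define
$$F(\lambda,\mu,x,a,c)=p_{a,c}(2\eta-1)-(\lambda_1-\lambda_2)^T\phi^{a,c}(\eta)-(\mu_{1,c}-\mu_{2,c})^T\psi^{a,c}(\eta),$$
$$H(\lambda,\mu)=\sum_{a,c}\mathbb E_{a,c}[F_+]+\delta^g\|\lambda\|_1+\sum_c\delta^{l,c}\|\mu_c\|_1,$$
where $\eta=\eta(x,a,c)$ and $F_+=\max(F,0)$.

**Definition 1** (Flat cell). On each cell, $F$ is an affine function of $\eta$. The cell is *flat* at $(\lambda,\mu)$ if both coefficients of this function are zero.

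A nonzero affine function has at most one root. So under Assumption 1, $F\ne0$ almost surely on every non-flat cell.

**Theorem 1** (Bayes optimal federated fair classifier). *Suppose Assumption 1 holds. The function $H$ is convex and attains its minimum over $\lambda,\mu\ge0$. Let $(\lambda^*,\mu^*)$ be any minimizer, and put*
$$h^*(x,a,c)=\mathbb I[F(\lambda^*,\mu^*,x,a,c)\ge0].$$

*(i) If no cell is flat at $(\lambda^*,\mu^*)$, then $h^*$ solves (1).*

*(ii) In all cases, (1) has a deterministic solution that equals $h^*$ on the non-flat cells and accepts an interval of scores on each flat cell. Every solution equals $h^*$ almost surely on the non-flat cells. The optimal risk is $P(Y=1)-H(\lambda^*,\mu^*)$.*

*(iii) Suppose only that $(\lambda^*,\mu^*)\ge0$ minimizes $H$ in $\lambda$, with the other multipliers fixed. Then $h^*$, suitably modified on the flat cells if there are any, satisfies the global constraints. The same holds for $\mu_c$ and the local constraints of client $c$.*

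The proof is in **Appendix A**.

**Remark.** The LoGoFair theorem asserts (i) and (iii) with no exception for flat cells. Our solutions are deterministic and optimal among randomized classifiers, so either reading of (1) is covered. Positive tolerances are used only to show that $H$ has a minimizer. Parts (i)–(iii) also hold for zero tolerances whenever a minimizer exists.

## 5 Scope and Comparison

We answer three questions. **RQ1:** For which criteria does the printed theorem hold unchanged? **RQ2:** Can the exception for flat cells be removed? **RQ3:** What does the new proof save?

### 5.1 Criteria without Flat Cells (RQ1)

A cell can be flat only if $2w-1$ is a linear combination of the coordinates of $\phi^{a,c}(w)$ and $\psi^{a,c}(w)$. These coordinates are multiples of $1$ for DP, of $w$ for equality of opportunity, and of $1-w$ for predictive equality. If all constraints use the same one of these criteria, no cell is flat, and Theorem 1 gives the LoGoFair theorem as printed.

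### 5.2 Equalized Odds (RQ2)

**Proposition 1.**

*(a) For any number of clients, there is a distribution satisfying Assumption 1 with the following property. Under local and global EO with any common tolerance $\varepsilon\in(0,1/8)$, the rule $\mathbb I[F\ge0]$ fails to solve (1) for every choice of $(\lambda,\mu)$.*

*(b) Under Assumption 1 and local EO constraints alone, $h^*$ solves (1) if and only if no cell is flat.*

The proof is in **Appendix B**. By (a), the printed statement cannot be proved in its full generality. By (b), the hypothesis of Theorem 1(i) is also necessary for local EO, which includes EO with a single client.

### 5.3 Comparison of Proofs (RQ3)

| Proof | How it passes from the dual optimum to the classifier |
|---|---|
| Zhang et al. (2025a) | Subdifferential of an expectation, subdifferential of a maximum, normal-cone optimality condition, four sign cases |
| Xian and Zhao (2024) | An optimal solution of an infinite-dimensional linear program, and complementary slackness for that program |
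| Theorem 1(i) | One comparison of two values of $H$, and bounded convergence |

The written proof of Xian and Zhao is short, but it starts from primal attainment and the absence of a duality gap. Those facts carry most of the theorem. Our proof of (i) assumes neither. It takes no derivative and does not use the convexity of $H$.

The proof of (ii) covers a case that neither earlier argument handles exactly. Its only existence tools are the intermediate value theorem and the minimum of a continuous function on a compact subset of Euclidean space.

## 6 Conclusion

Without flat cells, the LoGoFair theorem follows by raising one multiplier and shrinking all of them. With flat cells, the printed rule can be unfair. Accepting an interval of scores on those cells restores exact fairness and optimality, with no further assumption and no randomization.

## Appendix A: Proof of Theorem 1

Split each absolute value in (1) into two inequalities, and list them all as
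$$e_j(h):=\mathbb E[g_jh]-\delta_j\le0,\qquad j=1,\dots,m.$$
For a global constraint, $g_j=\pm\phi^{A,C}_k(\eta)/p_{A,C}$. For a constraint of client $c$, $g_j=\pm\mathbb I[C=c]\,\psi^{A,c}_k(\eta)/p_{A,c}$. In both cases $\delta_j$ is the matching tolerance, and $g_j$ is bounded.

Let $\theta\in\mathbb R^m_+$ list the multipliers, with $\lambda_1,\mu_{1,c}$ attached to the plus signs and $\lambda_2,\mu_{2,c}$ to the minus signs. Then
$$f_\theta:=F/p_{A,C}=2\eta-1-\theta^Tg,\qquad H(\theta)=\mathbb E[(f_\theta)_+]+\theta^T\delta.$$
Thus $H$ is convex and continuous. It has a minimizer because $H(\theta)\ge\theta^T\delta$ and every $\delta_j>0$. Write $h_\theta=\mathbb I[f_\theta\ge0]$, so that $h^*=h_{\theta^*}$.

### A.1 Without Flat Cells

**Lemma 1.** *For every classifier $h$ and every $\theta\ge0$,*
$$G(h)-\theta^Te(h)\le H(\theta),$$
*with equality if and only if $h=h_\theta$ almost surely on $\{f_\theta\ne0\}$. In particular, $G(h)\le H(\theta)$ for every fair $h$.*

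*Proof.* The left side equals $\mathbb E[f_\theta h]+\theta^T\delta$. Pointwise, $f_\theta h\le(f_\theta)_+$, with equality exactly where $f_\theta=0$ or $h=h_\theta$. ∎

**Proof of (i).** For every $\theta\ge0$, Lemma 1 and the minimality of $\theta^*$ give
$$G(h_\theta)-\theta^{*T}e(h_\theta)\ \le\ H(\theta^*)\ \le\ H(\theta)\ =\ G(h_\theta)-\theta^Te(h_\theta).$$
Hence
$$(\theta-\theta^*)^Te(h_\theta)\le0.\tag{2}$$
No cell is flat, so $f_{\theta^*}\ne0$ almost surely. As $\theta\to\theta^*$, it follows that $h_\theta\to h^*$ almost surely, and $e(h_\theta)\to e(h^*)$ by bounded convergence.

**1) Feasibility.** Obtain $\theta$ by adding $t>0$ to coordinate $j$ of $\theta^*$. Then (2) says $e_j(h_\theta)\le0$. Letting $t\downarrow0$ gives $e_j(h^*)\le0$.

**2) Optimality.** Take $\theta=(1-t)\theta^*$ with $0<t<1$. Then (2) says $\theta^{*T}e(h_\theta)\ge0$. Letting $t\downarrow0$ gives $\theta^{*T}e(h^*)\ge0$. By Lemma 1, every fair $h$ therefore satisfies
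$$G(h)\le H(\theta^*)=G(h^*)-\theta^{*T}e(h^*)\le G(h^*).\qquad∎$$

Step 1 uses minimality only in coordinate $j$. It therefore also proves (iii) when no cell is flat.

### A.2 With Flat Cells

Let $\Gamma_{a,c}$ be the distribution function of $\eta$ on cell $(a,c)$. By Assumption 1, it is continuous, and $U=\Gamma_{A,C}(\eta)$ is uniform on $[0,1]$ in each cell. An *interval classifier* has the form
$$\mathbb I[s_{A,C}\le U\le s'_{A,C}],\qquad 0\le s_{a,c}\le s'_{a,c}\le1.$$
It accepts an interval of scores on each cell. The endpoints range over a compact set. Moving one endpoint by $t$ changes the classifier with probability at most $|t|$, so $G$ and $e$ are continuous in the endpoints.

**Lemma 2.** *For every classifier $h$, some interval classifier has the same values of $G$ and $e$.*

*Proof.* The weights $2\eta-1$ and $g_j$ are affine in $\eta$ on each cell. So it suffices to match $\mathbb E_{a,c}[h]$ and $\mathbb E_{a,c}[\eta h]$, cell by cell.

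Put $q=\mathbb E_{a,c}[h]$ and $I_s=\mathbb I[s\le U\le s+q]$ for $0\le s\le1-q$. Every $I_s$ has conditional mean $q$. The extreme choices are threshold rules: $I_0=\mathbb I[\eta\le b]$ and $I_{1-q}=\mathbb I[\eta\ge b']$ for some $b,b'\in[0,1]$. Since $0\le h\le1$,
$$(\eta-b)(h-I_0)\ge0,\qquad(\eta-b')(I_{1-q}-h)\ge0.$$
Taking expectations gives
$$\mathbb E_{a,c}[\eta I_0]\le\mathbb E_{a,c}[\eta h]\le\mathbb E_{a,c}[\eta I_{1-q}].$$
By the intermediate value theorem, $\mathbb E_{a,c}[\eta I_s]=\mathbb E_{a,c}[\eta h]$ for some $s$. ∎

**Proof of (ii).** Treat optimality as one more constraint, by setting
$$e_0(h)=H(\theta^*)-G(h),\qquad\bar e=(e_0,e_1,\dots,e_m).$$
Choose an interval classifier $h^\circ$ that minimizes the Euclidean norm $\|\bar e(h)_+\|$. By Lemma 2, it minimizes this norm among all classifiers. Put $r=\bar e(h^\circ)_+$. We show that $r=0$.

**1) Some classifier $h'$ has $r^T\bar e(h')\le0$.** If $r_0=0$, take $h'=0$, since $e(0)=-\delta\le0$. Otherwise take $h'=h_\theta$ with $\theta=(r_1,\dots,r_m)/r_0$. Lemma 1 then gives
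$$r^T\bar e(h')=r_0\big(H(\theta^*)-H(\theta)\big)\le0.$$

**2) The violation is zero.** Let $0<t<1$. Since $\bar e$ is affine, we have, coordinatewise,
$$\bar e\big((1-t)h^\circ+th'\big)\le(1-t)r+t\,\bar e(h').$$
Also, $x\le y$ implies $\|x_+\|\le\|y\|$. The choice of $h^\circ$ and Step 1 now give
$$\|r\|^2\le\|(1-t)r+t\,\bar e(h')\|^2\le(1-t)^2\|r\|^2+t^2\|\bar e(h')\|^2.$$
Thus $(2-t)\|r\|^2\le t\|\bar e(h')\|^2$. Letting $t\downarrow0$ gives $r=0$.

**3) Form of the solutions.** We have shown that $h^\circ$ is fair and $G(h^\circ)\ge H(\theta^*)$. By Lemma 1, it solves (1), and the optimal value of $G$ is $H(\theta^*)$. Every solution $h$ therefore satisfies
$$H(\theta^*)=G(h)\le G(h)-\theta^{*T}e(h)\le H(\theta^*).$$
Both inequalities are equalities, so
$$\theta_j^*e_j(h)=0\ \text{ for all }j,\qquad h=h^*\ \text{ almost surely on the non-flat cells}.\tag{3}$$
This applies to $h^\circ$. Changing $h^\circ$ on a null set gives the solution described in (ii). ∎

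**Proof of (iii).** Let $J$ index the multipliers in which $\theta^*$ is minimal. Keep only the constraints in $J$, and replace the weight $2\eta-1$ in $G$ by
$$2\eta-1-\sum_{j\notin J}\theta_j^*g_j.$$
As functions of the multipliers in $J$, $f_\theta$ is unchanged and $H$ changes by a constant. The lemmas and the proof of (ii) use only that the weight in $G$ is affine in $\eta$ on each cell, and this remains true. They yield a classifier that satisfies the constraints in $J$ and equals $h^*$ on the non-flat cells. ∎

## Appendix B: Proof of Proposition 1

**Proof of (a).** Let $A$ be uniform on $\{-1,1\}$. Let $X$ be uniform on $[0,1]$ given $A=1$, and uniform on $[1/4,3/4]$ given $A=-1$. Let $P(Y=1\mid X,A)=X$, and let $C$ be independent of $(X,A,Y)$. Then $\eta=X$, Assumption 1 holds, and every cell has $P(Y=1\mid a,c)=1/2$.

**1) A minimizer of $H$.** Here $\phi^{a,c}(w)=4a\,p_{a,c}(w,1-w)$. Take
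$$\lambda_1^*=(1/4,0),\qquad\lambda_2^*=(0,1/4),\qquad\mu^*=0.$$
Then $F=p_{a,c}(1-a)(2x-1)$, so every cell with $a=1$ is flat. Moreover,
$$H(\lambda^*,\mu^*)=2\int_{1/2}^{3/4}(2x-1)\,dx+\frac\varepsilon2=\frac18+\frac\varepsilon2.$$
Define $h^\circ$ at every client as follows.

| Group | Accepted scores | TPR | FPR |
|---|---|---|---|
| $a=-1$ | $[1/2,\ 3/4]$ | $5/8$ | $3/8$ |
| $a=1$ | $[3/8+\varepsilon,\ 7/8+\varepsilon]$ | $5/8+\varepsilon$ | $3/8-\varepsilon$ |

This classifier is fair, and
$$G(h^\circ)=\frac14\sum_a(\mathrm{TPR}_a-\mathrm{FPR}_a)=\frac18+\frac\varepsilon2.$$
By Lemma 1, $h^\circ$ is optimal and $(\lambda^*,\mu^*)$ minimizes $H$. Yet $h^*$ accepts everyone in group 1, so its FPR gap is $5/8>\varepsilon$.

**2) No other multipliers work.** By (3), every solution uses the threshold $1/2$ on group $-1$, and its global TPR and FPR gaps are $\varepsilon$ and $-\varepsilon$. The global gaps are averages of the local gaps with weights $P(C=c)$, and the local gaps lie in $[-\varepsilon,\varepsilon]$. Hence every solution has the rates in the table at every client. In particular, it accepts half of each cell with $a=1$.

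Since $F$ is affine in $x$, a rule $\mathbb I[F\ge0]$ that accepts half of such a cell accepts either $[0,1/2]$ or $[1/2,1]$. Its TPR is then $1/4$ or $3/4$. Neither equals $5/8+\varepsilon$. ∎

**Proof of (b).** If no cell is flat, Theorem 1(i) applies.

Suppose that $(a,c)$ is flat. On this cell, the affine function $2w-1-\sum_j\theta_j^*g_j(w)$ is identically zero. Setting $w=0$ shows that some $j$ has $\theta_j^*>0$ and $g_j(0)<0$. By Example 1, the only local EO constraint with $g_j(0)<0$ on this cell is
$$\mathrm{FPR}_{-a,c}-\mathrm{FPR}_{a,c}\le\delta^{l,c}.$$
The rule $h^*$ accepts the whole cell, so $\mathrm{FPR}_{a,c}=1$ and $e_j(h^*)\le-\delta^{l,c}<0$. Thus $h^*$ violates (3) and is not a solution. ∎
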